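# Sharp Limits of Multi-Stage Reduced-Rank Learning on Many Noiseless Gaussian Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-rank multi-task learning matters most when each task has fewer samples than features. The RAMUSA method of Han and Zhang (2016) refines the trace norm estimate in stages, freeing from the penalty as many singular values as exceeded a threshold at the previous stage. Its guarantee does not cover this regime, and we determine how far it can be extended. We take Gaussian designs, noiseless labels, rank $r$, $n\ge r+2$ samples per task and $d\ge n^2$ features, and let the number of tasks grow. A globally solved stage with $k\le r$ free singular values can recover the weight matrix if and only if $n>2r-k$. With one fixed threshold, every spectrum can be recovered if and only if $r<3n/4$, however many stages beyond the second are run. With a changing threshold, $L$ stages can recover every spectrum if and only if $r<(1-2^{-L})n$. The last two lower bounds allow oracle tuning, provided that the threshold is at least a fixed multiple of the regularization parameter and exceeds the smallest singular value of the iterate by a fixed factor.

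## Introduction

Multi-task learning (MTL) pools related tasks so that each needs fewer samples. A standard model takes the $d\times m$ matrix of task weights to have low rank, and a standard estimator penalizes its trace norm (Argyriou, Evgeniou, and Pontil 2008).

The trace norm also shrinks the large singular values. Han and Zhang (2016) therefore cap it at a threshold $\tau$. Their RAMUSA algorithm counts the singular values of the current estimate that reach $\tau$, and then solves a non-convex problem in which that many singular values are free. Their Theorem 2 bounds the error of the optimal stage solutions by a geometrically decaying term plus a term that vanishes with the regularization parameter.

That theorem assumes a positive restricted eigenvalue. If each task has $n<d$ samples, this eigenvalue is zero, because each column of the weight matrix can be moved within the kernel of its design. So it is not known how many samples the cap saves, or whether later stages save more.

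In this paper, we answer both questions for noiseless Gaussian tasks, with $r+2\le n<d$ fixed and $m\to\infty$. When $d\ge n^2$, the conditions for recovering every spectrum of rank $r$ are as follows.

| Method | Necessary and sufficient condition |
|---|---|
| One stage with $k\le r$ free singular values | $r<(n+k)/2$ |
| Fixed threshold, any number $L\ge2$ of stages | $r<3n/4$ |
| Changing threshold, $L$ stages | $r<(1-2^{-L})n$ |

As in the analysis of Han and Zhang, the stages are solved globally. The last two rows concern tunings with the margin in Eq. (3) below, which may be arbitrarily small.

Thus a fixed cap lowers the requirement from $2r$ to $4r/3$ samples per task and no further. The obstruction is that the first stage creates a flat floor of spurious singular values. A useful threshold must lie above this floor, and then it never releases the true singular values below it. If the threshold follows the floor downwards, each stage halves the remaining gap between the recoverable rank and $n$.

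## The Model

Table 1 lists the notation. Task $i$ has a design $X_i\in\mathbb R^{n\times d}$, labels $y_i\in\mathbb R^n$ and weights $w_i\in\mathbb R^d$. Every matrix with $m$ columns is scaled as $W=m^{-1/2}[w_1,\dots,w_m]$, so that its singular values stay bounded as $m$ grows.

Table 1: Notation.

| Notation | Description |
|---|---|
| $\sigma_1(W)\ge\dots\ge\sigma_d(W)$ | Singular values |
| $\lVert\cdot\rVert,\ \lVert\cdot\rVert_F,\ \lVert\cdot\rVert_*$ | Operator (or Euclidean), Frobenius and trace norms |
| $\lVert W\rVert_{k^-}$ | Truncated trace norm $\sum_{j>k}\sigma_j(W)$ |
| $\mathbb E_m$ | Average over the $m$ tasks |
| $P_U,\ P_U^\perp$ | Projections onto a subspace $U$ and its complement |
| $D^+$ | Pseudo-inverse |

After rescaling $\lambda$ and $\tau$, the RAMUSA objective is

$$\frac1{2\lambda}\mathbb E_m\|y-Xw\|^2+\sum_{j=1}^d\min(\sigma_j(W),\tau).\tag{1}$$

We allow $\lambda=0$, where the first term stands for the constraints $X_iw_i=y_i$.

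## The Multi-Stage Algorithm

Stage $(k,\lambda)$ minimizes

$$F_{k,\lambda}(W)=\frac1{2\lambda}\mathbb E_m\|y-Xw\|^2+\|W\|_{k^-}.\tag{2}$$

A *solution* is a global minimizer or, if none exists, any matrix within $1/m$ of the infimum.

**Algorithm 1** (RAMUSA, with parameters allowed to change)

1. Set $k:=0$.
2. For $l=1,\dots,L$:
   - let $\hat W^{(l)}$ be a solution of stage $(k,\lambda_l)$;
   - set $k:=\#\{j:\sigma_j(\hat W^{(l)})\ge\tau_l\}$.

The original method keeps both parameters constant. We let them depend on the data and even on the truth. For $\varepsilon>0$, a run is *$\varepsilon$-admissible* if at every stage

$$\tau_l\ge\varepsilon\lambda_l\qquad\text{and}\qquad\tau_l\ge(1+\varepsilon)\,\sigma_d(\hat W^{(l)}).\tag{3}$$

The first condition has the same form as the hypothesis on $\tau$ in Theorem 2 of Han and Zhang. For the second, note that a threshold at or below $\sigma_d(\hat W^{(l)})$ removes the penalty altogether. Some margin is needed for a lower bound on the iterates, since an oracle could otherwise split nearly equal singular values and hand the true rank to the next stage.

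In practice a stage is solved by repeated linearization. We call $W=\sum_j\sigma_ju_jv_j^T$ *$k$-critical* if it is a fixed point of that procedure, that is, if it minimizes the convex function

$$W'\mapsto\frac1{2\lambda}\mathbb E_m\|y-Xw'\|^2+\|W'\|_*-\Big\langle\sum_{j\le k}u_jv_j^T,W'\Big\rangle .$$

A *critical point* of (1) is a matrix that is $k$-critical for some $k$ with $\sigma_k\ge\tau\ge\sigma_{k+1}$, where $\sigma_0=\infty$ and $\sigma_{d+1}=0$. This includes all local minimizers of (1) and all fixed points of the implemented algorithm.

## Theoretical Analysis

### Setup

**Assumption 1** *The integers $r\ge1$ and $r+2\le n<d$ are fixed. The designs have independent $\mathcal N(0,1)$ entries. The true weights $\bar w_i$ are i.i.d. and independent of the designs, and $C=\mathbb E\,\bar w_i\bar w_i^T$ has eigenvalues $c_1\ge\dots\ge c_r>0=c_{r+1}=\dots=c_d$. The labels are $y_i=X_i\bar w_i$.*

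All three theorems are under Assumption 1. *Eventually* means almost surely for all large $m$. A family of matrices *stays away from* $\bar W$ if, almost surely, $\liminf_m\inf_W\|W-\bar W\|_*>0$, where $W$ ranges over the family. The proofs are in the supplementary material below.

### Recovery Thresholds

We begin with a single stage, which is non-convex when $k\ge1$.

**Theorem 1** *Let $0\le k\le r$.*

*(a) If $(d-k)(d-n)<(d-r)(d-r-1)$, then eventually $\bar W$ is the unique global minimizer of $F_{k,0}$.*

*(b) If $(d-k)(d-n)>(d-r)(d-r-1)$, then the solutions of stage $(k,\lambda)$ and the $k$-critical points, over all $\lambda\ge0$, stay away from $\bar W$.*

*For $d\ge n^2$, case (a) holds when $n>2r-k$ and case (b) holds otherwise.*

For large $d$, each free singular value therefore saves one sample per task. The next theorem shows how much of this saving a fixed threshold can collect.

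**Theorem 2** *Let $d\ge n^2$.*

*(a) Suppose $r<3n/4$. For every $C$ there is $\tau_*>0$ such that, with $\lambda=0$ and any constant threshold $\tau\in(\tau_*,(1+\frac1{2000})\tau_*]$, eventually $\hat W^{(l)}=\bar W$ for all $l\ge2$.*

*(b) Suppose $r\ge3n/4$. For every $\varepsilon>0$ there is a $C$, with two distinct nonzero eigenvalues, for which both of these families stay away from $\bar W$:*

- *(i) all iterates of all $\varepsilon$-admissible runs with a constant threshold, of any length;*
- *(ii) all critical points of (1), over all $(\lambda,\tau)$ with $\tau\ge\varepsilon\lambda$ and $\tau>\sigma_d(\hat W^{(1)})$.*

Theorem 2 has two consequences. (1) For admissible tunings, no error bound that vanishes with $\lambda$ can hold for every spectrum once $n\le4r/3$. (2) A different inner solver does not help. Part (ii) needs neither global optimization nor a margin above $\sigma_d$, and says that there is no critical point near the truth to converge to.

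We now let the threshold change. Define

$$r_L=d-d\,(1-n/d)^{1-2^{-L}} .$$

**Theorem 3** *Let $L\ge1$.*

*(a) Suppose that $r<(1-2^{-L})n$ and $0<\varepsilon\le\frac1{2000}$, or that $r\le r_L-2$ and $0<\varepsilon\le\frac{d-n}{2000n^2}$. For every $C$ and every sufficiently small constant $\tau_0>0$, the $\varepsilon$-admissible rule*

$$\lambda_l=0,\qquad\tau_l=\max\{(1+\varepsilon)\sigma_d(\hat W^{(l)}),\ \tau_0\}\tag{4}$$

*eventually gives $\hat W^{(L)}=\bar W$.*

*(b) Suppose that $r\ge r_L$, or that $d\ge n^2$ and $r\ge(1-2^{-L})n$. For every $\varepsilon>0$ there is a $C$ for which the first $L$ iterates of all $\varepsilon$-admissible runs stay away from $\bar W$.*

Theorem 3 is exact for $d\ge n^2$, and locates the critical rank within two for every $d>n$. Rule (4) does not use the rank. As an example, take $r=60$ and $d$ large. One to five stages then need $121$, $81$, $69$, $65$ and $62$ samples per task, whereas a fixed threshold stops at $81$.

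## Related Work

Multi-stage relaxation of capped penalties goes back to Zhang (2010). The capped trace norm appears in (Sun, Xiang, and Ye 2013) and the truncated trace norm in (Hu et al. 2013). The closest analyses are those of Han and Zhang (2016) and Bi, Pan, and Sun (2017). Both give upper bounds under restricted eigenvalue conditions, which fail here.

For tasks with few samples, Boursier, Konobeev, and Flammarion (2022) and Liu (2023) give upper bounds for the convex trace norm estimator. Tripuraneni, Jin, and Jordan (2021) and Cai, Chakraborty, and Kpotufe (2026) study subspace estimation with known rank. For dense Gaussian measurements, Oymak and Hassibi (2010) compute trace norm recovery thresholds, and Oymak, Khajehnejad, and Hassibi (2011) study their improvement by reweighting. We know of no published sharp threshold for global truncated trace norm minimization with $k\ge1$, or for the multi-stage method built on it.

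The idea of adapting the threshold appears in (Wang and Yin 2010; Fan and Wang 2014). Fornasier, Rauhut, and Ward (2011) tie a smoothing parameter to a trailing singular value, much as (4) does. Our proofs use the variational form of the trace norm (Argyriou, Evgeniou, and Pontil 2008), the consistency argument of Wald (1949), and exact and approximate dual certificates (Candès and Recht 2009; Gross 2011).

## Conclusion and Future Work

For many noiseless Gaussian tasks with $d\ge n^2$ and admissible tuning, RAMUSA recovers every spectrum exactly when $r<3n/4$. A changing threshold raises the limit to $(1-2^{-L})n$.

These limits are the price of reading the rank from a threshold, since by Theorem 1 a known rank needs only $r+2$ samples. Our hard spectra are ill-conditioned and depend on $\varepsilon$. We have not quantified their condition number or the number of tasks required. Our positive results assume globally solved stages, and extending them to the local inner solver and to noisy labels remains open.

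## Supplementary Material

Lemmas 1–4 study the trace norm problem with infinitely many tasks, for arbitrary $n<d$. Lemma 5 shows that a stage with $k$ free singular values reduces to that problem, with $k$ fewer features, $k$ fewer samples, and the top $k$ eigenvalues of $C$ deleted.

### A Certificate

Let $X$ be an $n\times d$ standard Gaussian matrix, let $U$ be a subspace of dimension $p\le n-2$, and let $v\in U$. Write $v+g_U(X,v)$ for the shortest vector in the row space of $X$ whose projection onto $U$ is $v$. Put $\omega_U=\|X\|/\sigma_{\min}(X|_U)$.

**Lemma 1** *We have $\|g_U\|\le\omega_U\|v\|$, $\mathbb E\,\omega_U^2<\infty$, $\mathbb E\,g_U=0$, and*

$$\mathbb E\,g_Ug_U^T=\frac{(d-n)\|v\|^2}{(n-p-1)(d-p)}\,P_U^\perp .$$

*Proof.* Split $X=[X',X'']$ along $U\oplus U^\perp$. The competing vectors are $X^T(\alpha_0+\alpha_1)$, with $\alpha_0=X'(X'^TX')^{-1}v$ and $\alpha_1\in\ker X'^T$. Taking $\alpha_1=0$ gives the first bound.

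Given $X'$, the vector $X''^T\alpha_0\sim\mathcal N(0,\|\alpha_0\|^2I_{d-p})$ is independent of the $(n-p)$-dimensional space $X''^T\ker X'^T$. Its component orthogonal to that space is $g_U$. Hence $\mathbb E\|g_U\|^2=(d-n)\mathbb E\|\alpha_0\|^2$.

For a unit vector $v$, the variable $\|\alpha_0\|^2=v^T(X'^TX')^{-1}v$ is distributed as $1/\chi^2_{n-p+1}$. It has mean $1/(n-p-1)$ and a finite moment of order $5/4$. Since $\omega_U^2\le\|X\|^2\operatorname{tr}(X'^TX')^{-1}$, Hölder's inequality gives $\mathbb E\,\omega_U^2<\infty$. Finally, the law of $g_U$ is invariant under orthogonal maps of $U^\perp$. ∎

Define $\rho_p\ge0$, which increases with $p$, by

$$\rho_p^2=\frac{p(d-n)}{(n-p-1)(d-p)},\qquad\text{so that}\qquad1-\rho_p^2=\frac{(d-p)(d-p-1)-d(d-n)}{(n-p-1)(d-p)}.\tag{5}$$

### The Limit Problem

Let $y=X\bar w$, where $\bar w$ is independent of $X$ and has second moment $C$. For $D\succeq0$ put $A=XDX^T+\lambda I$ and

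$$\ell(D)=\sup_\alpha\{2\alpha^Ty-\alpha^TA\alpha\}=\min_{w\in\operatorname{range}D}\{\lambda^{-1}\|y-Xw\|^2+w^TD^+w\},\tag{6}$$

$$J(D)=\tfrac12\mathbb E\,\ell(D)+\tfrac12\operatorname{tr}D,\qquad\Phi=\inf_{D\succeq0}J(D).$$

As a function of $\bar w$, the average of $\ell(D)$ over $X$ is a positive definite quadratic form on a subspace and is infinite elsewhere. So $J$ depends on the law of $\bar w$ only through $C$, and in this subsection we take $\bar w\sim\mathcal N(0,C)$. Choosing $w=\bar w$ in (6) gives $J(C^{1/2})\le\operatorname{tr}C^{1/2}$.

Suppose that $D=\operatorname{diag}(D_a)$ and that $A$ is almost surely invertible. Write $M=X^TA^{-1}X$ and $m_a=\mathbb EM_{aa}$. Then $0\le D_aM_{aa}\le1$, and

$$D_a\le D_b\quad\Longrightarrow\quad m_a\ge m_b.\tag{7}$$

For $D_a=D_b$ this follows by symmetry. Otherwise, swapping the two entries leaves $\mathbb E\log\det A$ unchanged, while concavity bounds the change above by $(D_b-D_a)(m_a-m_b)$.

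**Lemma 2** *(a) $J$ has a unique minimizer $D(C,\lambda)$. It is continuous in $C\succeq0$ and $\lambda\in[0,\infty]$, with $D(C,\infty)=0$. If $\lambda=0$ and its rank is at most $n$, it equals $C^{1/2}$.*

*(b) $\Phi$ and the spectrum of the minimizer depend on $C$ only through its eigenvalues. For finite $\lambda$, $\Phi$ is strictly increasing in each eigenvalue.*

*(c) If $C=\operatorname{diag}(c_1,\dots,c_p,0,\dots,0)$ with $p<d$, the minimizer is diagonal. Its last $d-p$ entries share a value $\beta$, called the* floor, *and every entry is at least $\beta$.*

*Proof.* (a) By (6) and Fatou's lemma, $J$ is convex in $D$ and jointly lower semicontinuous in $(D,C,\lambda)$. It is coercive, so minimizers exist. The case $C=0$ is trivial, so let $C\ne0$.

First let $\lambda=0$, and let $D$ be a minimizer of rank at most $n$. Then $\operatorname{range}C\subseteq\operatorname{range}D$. Indeed, a component of $\bar w$ outside $\operatorname{range}D$ adds an independent Gaussian vector to $y$. This makes $\ell$ infinite if the rank is below $n$. If the rank is $n$, it makes $\mathbb E\ell$ infinite, because the inverse of a square Gaussian matrix has no second moment. Since $X$ is injective on $\operatorname{range}D$,

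$$J(D)=\tfrac12\operatorname{tr}(CD^++D)=\operatorname{tr}C^{1/2}+\tfrac12\|(D^+)^{1/2}C^{1/2}-D^{1/2}\|_F^2 .$$

Thus $D=C^{1/2}$.

Now suppose two minimizers have midpoint $D$ and difference $\Delta\ne0$. By the previous paragraph, $\lambda>0$ or $\operatorname{rank}D>n$. So $A$ is almost surely invertible, and $\ell$ is almost surely affine on the segment. Its second derivative at the midpoint vanishes, which gives

$$X\Delta X^TA^{-1}X\bar w=0 .$$

Fix $\bar w\ne0$ for which this holds for almost every $X$. By continuity it holds whenever $A$ is invertible. Give $X$ a generic first row $x$. If $\lambda>0$, let the other rows be zero. If $\lambda=0$, choose them $D$-orthonormal and orthogonal to $Dx$ and $\bar w$, which is possible because $\operatorname{rank}D\ge n+1$. Then $A$ is diagonal, and the identity gives $(x^T\Delta x)(x^T\bar w)=0$. Hence $\Delta=0$, a contradiction.

For $\eta>0$, dominated convergence shows that $J(D+\eta I)$ is continuous in $(C,\lambda)$. It is at most $J(D)+\eta d/2$, so $\Phi$ is upper semicontinuous. Lower semicontinuity of $J$, coercivity and uniqueness now give continuity of the minimizer. At $\lambda=\infty$, use $\operatorname{tr}D\le2J(0)=n\operatorname{tr}C/\lambda$.

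(b) The first claim follows from rotation invariance. If $C'\succeq C$ and $C'\ne C$, the minimizer for $C'$ has a strictly smaller value of $J$ under $C$, since the quadratic form above is positive definite.

(c) Uniqueness and invariance under sign changes and permutations give the stated form. Suppose $D_a<\beta$. Then $\beta>0$, so by (a) the matrix $A$ is almost surely invertible, and $2J=\sum_bc_bm_b+\operatorname{tr}D$. By (7), swapping $D_a$ with $D_d$ does not increase $J$. This contradicts uniqueness. ∎

**Lemma 3** *Let $C$ have rank $p\le n-2$. For $\lambda=0$, the minimizer is $C^{1/2}$ if $\rho_p\le1$, and $\beta>0$ if $\rho_p>1$. For $\lambda>0$ and $C\neq0$, we have $\operatorname{tr}D(C,\lambda)<\operatorname{tr}C^{1/2}$.*

*Proof.* Let $\lambda=0$. Put $U=\operatorname{range}C$, $v=(C^+)^{1/2}\bar w$, $g=g_U(X,v)$ and $z=v+g$. By Lemma 1, $\mathbb Ezz^T=P_U+\rho_p^2P_U^\perp$. Substituting $X^T\alpha=z$ in (6) gives

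$$J(D)\ge\operatorname{tr}C^{1/2}+\tfrac12(1-\rho_p^2)\operatorname{tr}(DP_U^\perp),$$

which proves the first claim.

If $\beta=0$, the minimizer is $C^{1/2}$ by Lemma 2(a). Minimality of $z$ means that $z\in\ker X+U$. So some $\Delta\in\ker X$ has $P_U^\perp\Delta=g$, and $z^T\Delta=0$ gives $v^T\Delta=-\|g\|^2$. Using $w=\bar w+\eta\Delta$ in (6),

$$\ell(C^{1/2})-\ell(C^{1/2}+\eta P_U^\perp)\ge\eta\|g\|^2-O(\eta^2).$$

The left side is nonnegative. Fatou's lemma and optimality of $C^{1/2}$ therefore give $\mathbb E\|g\|^2\le d-p$, that is, $\rho_p\le1$.

For $\lambda>0$, put $\alpha=A^{-1}y$. Stationarity of $t\mapsto J(tD)$ at $t=1$ gives $\operatorname{tr}D=\mathbb E\,\alpha^TXDX^T\alpha<\mathbb E\ell$. Hence $\operatorname{tr}D<\Phi\le\operatorname{tr}C^{1/2}$. ∎

The next lemma shows that a failed stage still exposes many directions, with a gap that does not depend on the spectrum.

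**Lemma 4** *Let $\lambda=0$, let $C$ have rank $p\le n-2$, and suppose $\beta>0$. Let $0\le j\le n-2$ satisfy $\rho_j<1$, and put $\nu=(n-j)/(d-j)$ and $\gamma=(1-\rho_j)/\nu$. Then:*

*(a) $c_{j+1}\ge\gamma\beta^2(d-p)/n$;*

*(b) at least $j+1$ eigenvalues of the minimizer exceed $(1+\gamma/1000)\beta$.*

*If $2j<n$, then $\rho_j<1$ and $\gamma\ge1/2$.*

*Proof.* The last claim holds because $2j<n$ implies $\rho_j^2\le1-\nu$.

By Lemma 3, $j<p$. Take $C$ diagonal and rescale it so that $\beta=1$. Then $D\succeq I$ and $M\preceq I$, so $J$ is differentiable at $D$. With $z=M\bar w$, stationarity reads $\mathbb Ezz^T=I$. The vector $w=Dz$ satisfies $Xw=X\bar w$.

Let $S$ be any $j$-element subset of $\{1,\dots,p\}$, and let $T=\{1,\dots,p\}\setminus S$. Let $z^0=v+g$ be the certificate for the coordinate subspace $S$, with $v_a=\bar w_a/\sqrt{c_a}$. Both $z$ and $z^0$ lie in the row space of $X$. Lemma 1 and the Cauchy–Schwarz inequality give

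$$\sum_{a\in S}\sqrt{c_a}=\mathbb E\langle z^0,\bar w\rangle=\mathbb E\langle z^0,w\rangle\le\sum_{a\in S}D_a+\rho_j\sum_{a\notin S}D_a,$$

$$\operatorname{tr}D=\mathbb E\langle z,w\rangle=\mathbb E\langle z,\bar w\rangle\le\sum_{a\in S}\sqrt{c_a}+\sum_{a\in T}c_am_a .$$

Combining them,

$$(1-\rho_j)(d-j)\le\sum_{a\in T}c_am_a.\tag{8}$$

Since $|T|\le n-j$, some $a\in T$ has $c_am_a\ge\gamma$. Also $\sum_bD_bM_{bb}=n$, so (7) gives $m_a\le m_d\le n/(d-p)$. Taking $S=\{1,\dots,j\}$ proves (a).

Suppose (b) fails. Choose $S$ to contain all indices with $D_b>1+\gamma/1000$, and take $a\in T$ with $c_am_a\ge\gamma$. Put $\delta=D_a-1\in[0,\gamma/1000]$, and note that $\gamma\nu\le1$. Let $D',M',z'$ be obtained by replacing $D_a$ with $1$.

Put $B=\{a,p+1,\dots,d\}$, $N=|B|\ge4$, $R=M'_{BB}$ and $\mu=\operatorname{tr}R/N$. Write $z'_B=h+\bar w_aRe_a$. The pair $(R,h)$ is independent of $\bar w_a$, and its law is invariant under orthogonal changes of basis in $\mathbb R^B$.

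*Step 1: the size of $\mu$.* By (5), $(d-j)^2>d(d-n)$, so $\nu>1-\sqrt{1-n/d}\ge n/(2d)$. Since $N>d-n$,

$$\mu\le\min(1,n/N)\le2n/d\le4\nu.$$

By (7), $m'_b\le m'_a=\mathbb E\mu$ for every $b$. Therefore

$$n-j\le\sum_{b\notin S}D'_bm'_b\le\Big(d-j+\frac{\gamma(p-j)}{1000}\Big)\mathbb E\mu\le2(d-j)\,\mathbb E\mu .$$

So $\mathbb E\mu\ge\nu/2$.

*Step 2: the signal separates $a$ from the floor.* Let $b\in B\setminus\{a\}$. A rotation by $\pi/4$ shows that $R_{ab}$ has the law of $(R_{aa}-R_{bb})/2$. Hence

$$\mathbb Ez_a'^2-\mathbb Ez_b'^2=c_a\,\mathbb E(R_{aa}^2-R_{ab}^2)=c_a\,\mathbb E\Big(\frac{R_{aa}+R_{bb}}2\Big)^2\ge c_a(\mathbb E\mu)^2.\tag{9}$$

*Step 3: a small $\delta$ cannot offset this.* Let $u$ be uniform on the unit sphere of $\mathbb R^N$. For at most four positive semidefinite matrices $Q_i$,

$$\mathbb E\prod_iu^TQ_iu\le105\prod_i(\operatorname{tr}Q_i/N).$$

To see this, expand into rank-one terms and use Hölder's inequality with $\mathbb Eu_1^{2s}\le(2s-1)!!/N^s$.

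By invariance we may replace $e_a$ with $u$. Averaging $z_a'^2$ over $\bar w_a$ gives $h_a^2+c_aR_{aa}^2$, so

$$\mathbb E\,R_{aa}^2z_a'^2\le105\,\mathbb E\big[\mu^2(\|h\|^2/N+c_a\mu^2)\big]\le105(4\nu)^2\,\mathbb Ez_a'^2 .$$

For $b\ne a$, symmetry gives $\mathbb ER_{ab}^2z_a'^2\le\mathbb E[(R^2)_{aa}z_a'^2]/(N-1)$. Since $\operatorname{tr}R^2\le N^2\mu^2$, the same bound holds with $105N/(N-1)\le144$ in place of $105$. Thus, in $L^2$,

$$\|R_{ab}z'_a\|_{L^2}\le48\nu\|z'_a\|_{L^2}\qquad\text{for all }b\in B.$$

The rank-one update formula gives $z'_b-z_b=\delta R_{ab}z_a$, and in particular $|z_a|\le|z'_a|$. Put $t=48\nu\delta<1/2$. Since $\|z_b\|_{L^2}=1$, we obtain $\|z'_a\|_{L^2}\le2$, and then $|\|z'_b\|_{L^2}-1|\le2t$ for all $b\in B$.

The left side of (9) is therefore at most $8t\le768\,\delta\,\mathbb E\mu$. Since $M\preceq M'$,

$$\gamma\le c_am_a\le c_a\mathbb E\mu\le768\,\delta<\gamma,$$

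a contradiction. ∎

### Reduction of a Stage to the Limit Problem

We return to Assumption 1, with $U=\operatorname{range}C$ and $\omega=\omega_U$. Almost surely, every $X_i$ has full rank and is injective on $U$, and the empirical law of $(X_i,\bar w_i)$ converges weakly. The empirical means of $\|y\|^2$ and $\omega^2\|\bar w\|^2$ also converge to their expectations. Fix such an outcome. Then $\omega^2\|\bar w\|^2$ is uniformly integrable under the empirical laws.

For any convergent parameters $\vartheta_m\to\vartheta$, Skorokhod's representation gives two facts.

- **(F)** Let $f\ge0$ be lower semicontinuous at $(X,\bar w,\vartheta)$ for almost every $(X,\bar w)$. Then $\liminf\mathbb E_mf(X,\bar w,\vartheta_m)\ge\mathbb Ef(X,\bar w,\vartheta)$. On the left, $\bar w$ may be replaced by any $w$ with $\mathbb E_m\|w-\bar w\|^2\to0$.
- **(V)** If $f$ is continuous at almost every such point and is $O(\omega^2\|\bar w\|^2)$, the means converge. We may also set $f$ to zero on a vanishing fraction of the tasks, and then the bound is needed only on the others.

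For $k\le r$, let $D^{[k]}(\lambda)$ and $\Phi_k(\lambda)$ be the minimizer and the value of the limit problem with $d-k$ features, $n-k$ samples and second moment $C_k=\operatorname{diag}(c_{k+1},\dots,c_d)$.

**Lemma 5** *Let $\lambda_m\to\lambda<\infty$. Then $\limsup_m\inf F_{k,\lambda_m}\le\Phi_k(\lambda)$. Moreover, if $\limsup F_{k,\lambda_m}(W_m)\le\Phi_k(\lambda)$, then:*

*(a) $\sigma_{k+j}(W_m)\to\sigma_j(D^{[k]}(\lambda))$ for all $1\le j\le d-k$;*

*(b) every limit of the spans of the top $k$ left singular vectors of $W_m$ lies in $U$.*

*For solutions of stage $(k,\lambda)$, the convergence in (a) is uniform over all $\lambda\ge0$ and all solutions.*

*Proof.* Let $[V_0,V]$ be an orthogonal matrix, where $V$ has $d-k$ columns. For $D\succeq0$ define

$$\ell(V,D)=\min\{\lambda^{-1}\|y-Xw\|^2+w^TVD^+V^Tw:\ V^Tw\in\operatorname{range}D\}.$$

Let $N$ be an orthonormal basis of the complement of $\operatorname{range}(XV_0)$. Minimizing first over $V_0^Tw$ turns this into (6), with design $N^TXV$ and true weight $V^T\bar w$.

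Since $XV$ is independent of $XV_0$, this design is an $(n-k)\times(d-k)$ standard Gaussian matrix. So $\frac12\mathbb E\ell(V,D)+\frac12\operatorname{tr}D$ is the reduced objective $J(D)$ for the second moment $V^TCV$. Where $XV_0$ has rank $k$, the basis $N$ can be chosen locally continuously. Hence $\ell$ satisfies the hypothesis of (F), and is almost surely continuous when $D\succ0$.

For the upper bound, let $V$ consist of the last $d-k$ eigenvectors of $C$, and let $D=D^{[k]}(\lambda)+\eta I$. Then $\ell\le\|\bar w\|^2/\eta$. Every $W$ satisfies

$$\|W\|_{k^-}\le\|V^TW\|_*\le\tfrac12\mathbb E_mw^TVD^{-1}V^Tw+\tfrac12\operatorname{tr}D.$$

Choose each $w_i$ to attain $\ell$, apply (V), and let $\eta\to0$.

For the converse, let $V_m$ consist of the last $d-k$ left singular vectors of $W_m$, and let $D_m$ be the diagonal matrix of their singular values. Then

$$F_{k,\lambda_m}(W_m)\ge\tfrac12\mathbb E_m\ell(V_m,D_m)+\tfrac12\operatorname{tr}D_m .$$

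So $D_m$ is bounded. By (F), every limit $(V,D)$ has $J(D)\le\Phi_k(\lambda)$ for the second moment $V^TCV$.

By interlacing, the eigenvalues of $V^TCV$ dominate those of $C_k$. Lemma 2(b) forces equality, and then $D$ is the minimizer for $V^TCV$. This proves (a). Equality of the traces means that the complement of $V$ is a top $k$-dimensional eigenspace of $C$, which proves (b).

If $\lambda_m\to\infty$, then $F_{k,\lambda_m}(0)\to0$, so (a) holds for solutions with limit zero. Compactness of $[0,\infty]$ and Lemma 2(a) give uniformity. ∎

### Proof of Theorem 1

Let

$$\rho^2=\frac{(r-k)(d-n)}{(n-r-1)(d-r)}.$$

This is (5) for the reduced problem, so cases (a) and (b) are $\rho<1$ and $\rho>1$. For any $q$,

$$(d-q)(d-q-1)-(d-k)(d-n)=(n-q)(n-q-1)-(d-n)(2q-k-n+1).\tag{10}$$

For $d\ge n^2$ and $k\le q\le n$, this is negative exactly when $2q\ge n+k$. Otherwise it is positive if $q\le n-2$. Taking $q=r$ gives the last sentence of the theorem.

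**Part (a).** Suppose that for infinitely many $m$ some interpolant $W\ne\bar W$ has $\|W\|_{k^-}\le\|\bar W\|_{k^-}$. The right side tends to $\operatorname{tr}C_k^{1/2}$, which is $\Phi_k(0)$ by Lemma 3. Let $P$ project onto the top $k$ left singular vectors of $W$, and put $\Pi=I-P$. By Lemma 5, along a subsequence $P$ tends to a projection with range in $U$.

Let $U_1S_1V_1^T$ be the best approximation of $\Pi\bar W$ of rank $r-k$. Then $S_1^{-1}$ is bounded, and interlacing gives $\operatorname{tr}S_1\ge\|\bar W\|_{k^-}$. The space $U'=\operatorname{range}P\oplus\operatorname{range}U_1$ tends to $U$.

Put $E=P_{U'}^\perp\bar W$ and $\theta=\|E\|_F\to0$. Then $EV_1=0$. Since $\sigma_r(\bar W)$ is bounded below, $\|P_{U'}-P_U\|\le K\theta$ for a constant $K$.

*Step 1: remove ill-conditioned tasks.* Call task $i$ bad if $4K\theta\omega_i>1$. The other tasks have $\omega_{U'}\le2\omega_i$. The fraction of bad tasks vanishes, and uniform integrability gives

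$$\mathbb E_m\|\bar w\|^2\mathbf 1_{\rm bad}\le16K^2\theta^2\,\mathbb E_m\omega^2\|\bar w\|^2\mathbf 1_{\rm bad}=o(\theta^2).$$

Let $\tilde W$ equal $\bar W$ on the bad columns and $W$ elsewhere. It is an interpolant. Zeroing columns cannot increase the trace norm, so

$$\|\Pi\tilde W\|_*\le\|\Pi W\|_*+o(\theta)\le\|\bar W\|_{k^-}+o(\theta).\tag{11}$$

*Step 2: control the tilt.* Put $\Delta=\tilde W-\bar W$, $T=P_{U'}^\perp\tilde W(I-V_1V_1^T)$ and $\zeta=\|T\|_*$. The rows of $V_1^T$ and $E$ lie in the row space of $\bar W$. Hence there is $H=P_{U'}^\perp HP_U$ with

$$P_{U'}^\perp\Delta=T+H\bar W,\qquad H\bar W=P_{U'}^\perp\tilde WV_1V_1^T-E .$$

Since $EV_1=0$, we have $\theta\le\|H\bar W\|_F$.

Let $N_i$ project onto the complement of $X_iU'$. Each column of $\Delta$ lies in the kernel of its design, so

$$\mathbb E_m\frac{\|NXH\bar w\|^2}{\|X\|^2}\le\|T\|_F^2\le\zeta^2 .$$

We claim that $\|H\|_F=O(\zeta)$. Otherwise, along a subsequence, $\zeta/\|H\|_F\to0$ and $H/\|H\|_F$ tends to some $H_0=P_U^\perp H_0P_U\ne0$. By (F), $NXH_0\bar w=0$ almost surely, where $N$ now projects onto the complement of $XU$. But $H_0\bar w\ne0$ with positive probability. For such $\bar w$, the vector $XH_0\bar w$ is a nondegenerate Gaussian independent of $N\ne0$, a contradiction. Consequently $\theta=O(\zeta)$ as well.

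*Step 3: the certificate.* Put $Q=U_1V_1^T=\Gamma\bar W$, where $\Gamma=U_1S_1^{-1}U_1^T$ converges. Note that $\|Q\|_F^2=r-k$. Let $G$ have columns $g_{U'}(X_i,\Gamma\bar w_i)$ on the good tasks and zero on the bad ones. Since $\Delta$ vanishes on the bad tasks, $\langle Q+G,\Delta\rangle=0$.

By (V) and Lemma 1, $GG^T\to\rho^2P_U^\perp$ and $G\bar W^T\to0$. Therefore

$$|\langle Q,\Delta\rangle|=|\langle G,T+H\bar W\rangle|\le(\rho+o(1))\zeta .$$

The sum of $Q$ and the polar factor of $T$ has operator norm at most one, and its columns lie in $\operatorname{range}\Pi$. Pairing it with $\tilde W$ gives

$$\|\Pi\tilde W\|_*\ge\operatorname{tr}S_1+\langle Q,\Delta\rangle+\zeta\ge\|\bar W\|_{k^-}+(1-\rho-o(1))\zeta .$$

With (11), this forces $\zeta=0$ for large $m$. Hence $H=0$ and $\theta=0$. So there are no bad tasks, $U'=U$, and the columns of $W-\bar W$ lie in $U$. Each $X_i$ is injective on $U$, so $W=\bar W$, a contradiction.

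**Part (b).** By Lemma 3, the spectra of $D^{[k]}(\lambda)$ and $C_k^{1/2}$ differ for every $\lambda\in[0,\infty]$. By compactness their distance is bounded below. Lemma 5 and Weyl's inequality give the claim for solutions.

Now suppose that $k$-critical points $W=\sum_j\sigma_ju_jv_j^T$ satisfy $\|W-\bar W\|_F\to0$ along a subsequence. Then $U'=\operatorname{span}(u_1,\dots,u_r)$ tends to $U$. Along a further subsequence, $\Gamma=\sum_{k<j\le r}u_ju_j^T/\sigma_j$ converges.

Whatever $\lambda$ is, optimality gives a matrix $Z$ whose columns lie in the row spaces of the designs, with $Z+\sum_{j\le k}u_jv_j^T\in\partial\|W\|_*$. Hence

$$P_{U'}Z=\Gamma W,\qquad\|\Gamma W\|_F^2=r-k,\qquad\|P_{U'}^\perp Z\|\le1 .$$

Minimality of $g_{U'}$, together with (F) and Lemma 1, gives

$$d-r\ge\liminf\mathbb E_m\|g_{U'}(X,\Gamma w)\|^2\ge\rho^2(d-r).$$

This contradicts $\rho>1$. ∎

### Hiding Weak Directions

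For $0\le k\le n$, let $q(k)$ be the least $q\ge k$ for which (10) is negative. This function is nondecreasing and at most $n$. If $q(k)\le r$, then Theorem 1(b) applies to $k$. For $d\ge n^2$,

$$n-q(k)=\lfloor(n-k)/2\rfloor.\tag{12}$$

**Lemma 6** *Fix $\varepsilon>0$, integers $k\le q\le r$, and $c_1,\dots,c_q$. Each claim below holds whenever $c_{q+1}$ is sufficiently small. It then holds eventually, for all $\lambda\ge0$ and all solutions $W$ of stage $(k,\lambda)$ at once.*

*(a) Given $\eta>0$, every $\tau\ge\max\{\eta,(1+\varepsilon)\sigma_d(W)\}$ exceeds $\sigma_{q+1}(W)$.*

*(b) If $q=q(k)$, then $\max\{\varepsilon\lambda,\sigma_d(W)\}\ge\eta_0$, where $\eta_0>0$ does not depend on $c_{q+1},\dots,c_r$.*

*Proof.* Let $\beta(\lambda)$ be the floor of the reduced problem for $\operatorname{diag}(c_{k+1},\dots,c_q,0,\dots,0)$. Fix $\delta>0$. By Lemmas 2 and 5, if $c_{q+1}$ is small enough, then eventually all of $\sigma_{q+1}(W),\dots,\sigma_d(W)$ lie within $\delta$ of $\beta(\lambda)$, uniformly in $\lambda$.

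For (a), we have $\tau-\sigma_d(W)\ge\varepsilon\eta/(1+\varepsilon)$. Choose $2\delta$ smaller than this.

For (b), Lemma 3 gives $\beta(0)>0$. By continuity, $2\eta_0:=\inf_\lambda\max\{\varepsilon\lambda,\beta(\lambda)\}$ is positive. Choose $\delta\le\eta_0$. ∎

### Proof of Theorem 2

Put $k_1=q(0)=\lceil n/2\rceil$.

**Part (a).** If $2r<n$, every stage with $k\le r$ returns $\bar W$, and any $\tau_*>0$ works.

Otherwise $n\ge4$, and the first stage has a floor $\beta>0$. Take $\tau_*=\beta$ and apply Lemma 4 with $j=k_1-1$, so that $\gamma\ge1/2$. By Lemmas 4(b) and 5, the count after the first stage eventually lies in $[k_1,r]$. Every such $k$ has $n+k\ge3n/2>2r$, so the second stage returns $\bar W$.

By Lemma 4(a), $c_{k_1}\ge\beta^2(n-1)/2\ge1.5\beta^2>\tau^2$. So the count for $\bar W$ also lies in $[k_1,r]$, and every later stage returns $\bar W$.

**Part (b).** Since $n-r\le\lfloor n/4\rfloor$, Eq. (12) gives $q(k_1)\le r$. So $k_1<r$, and Theorem 1(b) applies to every $k\le k_1$. Take

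$$c_1=\dots=c_{k_1}=1,\qquad c_{k_1+1}=\dots=c_r=s .$$

Let $\eta_0$ come from Lemma 6(b) with $k=0$. Choose $s<\min(1,\eta_0^2/4)$ small enough for that claim, and for Lemma 6(a) with $\eta=\eta_0$, $q=k_1$ and every $k\le k_1$. Eventually, every threshold allowed in (i) or (ii) is at least $\eta_0$.

For (i), Lemma 6(a) shows by induction that the count never exceeds $k_1$. Theorem 1(b) then applies to every iterate.

For (ii), a critical point with $k\le k_1$ is covered by Theorem 1(b). One with $k>k_1$ has $\sigma_{k_1+1}\ge\eta_0$, whereas $\sigma_{k_1+1}(\bar W)\to\sqrt s<\eta_0/2$. ∎

### Proof of Theorem 3

Put $b=d-n$ and $\varphi(x)=\sqrt{bx}$. On $[b,\infty)$ this function is increasing and $\frac12$-Lipschitz. Its $l$-th iterate at $d$ is $d-r_l$.

**Part (a).** Let $\tau_0$ be smaller than $\sqrt{c_r}$ and than every positive floor of $D^{[0]}(0),\dots,D^{[r]}(0)$. Consider a stage with index $k\le r$, floor $\beta$ and next count $k'$. Eventually the following hold.

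- If $k=r$, the stage returns $\bar W$ and $k'=r$.
- If $k<r$ and $\beta=0$, Lemmas 2(a) and 5 give $k'=r$.
- If $\beta>0$, the threshold tends to $(1+\varepsilon)\beta$, so $k'\le r$. Also $k'\ge k+j+1$ for every $j$ to which Lemma 4 applies in the reduced problem with $\gamma\ge1000\varepsilon$.

Under the first hypothesis, take $j=\lceil(n-k)/2\rceil-1$. Then $k'=r$ or $n-k'\le(n-k)/2$. So stage $L$ has $k=r$ or $n-k\le n/2^{L-1}<2(n-r)$. In both cases $r-k\le n-r-1$, hence $\rho<1$, and Theorem 1(a) applies.

Under the second hypothesis, put $x=d-k\ge b+2$, $a=\lceil\varphi(x)\rceil+1$ and $j=x-a$. Then $b+2\le a\le x$ and $a(a-1)-xb\ge b$. By (5) in the reduced problem, $\rho_j<1$ and

$$\gamma\ge\frac{a(a-1)-xb}{2(a-b-1)(a-b)}\ge\frac b{2n^2}\ge1000\varepsilon .$$

So $k'=r$ or $d-k'\le\lceil\varphi(d-k)\rceil$.

Define $x_0=d$ and $x_l=\lceil\varphi(x_{l-1})\rceil$. The Lipschitz bound gives $x_l<d-r_l+2$ by induction, so $x_L\le d-r-1$. Stage $L$ therefore has $k=r$ or

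$$(d-k)b\le x_{L-1}b\le x_L^2<(d-r)(d-r-1).$$

In both cases Theorem 1(a) applies.

**Part (b).** Define $k_0=0$ and $k_l=q(k_{l-1})$. We first show that $k_L\le r$.

If $d\ge n^2$, Eq. (12) gives $k_L=n-\lfloor n/2^L\rfloor$, which is at most $r$ when $r\ge(1-2^{-L})n$. For general $d$, minimality of $q(k)$ gives $d-q(k)>\varphi(d-k)-\frac12$. By induction $k_l<r_l+1$, so $r\ge r_L$ also implies $k_L\le r$.

Now set $c_1=1$ and choose $c_2,\dots,c_r$ in order. Take each $c_{q+1}\in(0,c_q]$ small enough for both claims of Lemma 6, with $\eta=\eta_0$, for every $k$ such that $q(k)=q$.

Eventually, in every $\varepsilon$-admissible run, a stage whose index satisfies $q(k)\le r$ is followed by a count of at most $q(k)$. By induction, each stage $l\le L$ has index $k\le k_{l-1}$. Hence $q(k)\le k_L\le r$, and Theorem 1(b) applies to all $L$ stages. ∎
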